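\documentclass[conference,twocolumn,10pt]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\dist}{\mathrm{dist}}

\title{ReLU Generators with the Best Seed: Four Neurons for Each Factor of Five in Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How small can a generative ReLU network be if the distribution of its scalar input is also ours to choose? We answer this question for histogram targets on the unit square. The number of neurons needed for Wasserstein error $\epsilon$ is $4\log_5(1/\epsilon)$, up to an additive error of six. For every architecture whose hidden widths $m_i$ are at least four, the infimum of the worst-case error is exactly $\frac12\prod_i(m_i+1)^{-1}$. The construction rests on an explicit layer that keeps a two-dimensional state without spending a neuron on passing a coordinate. We also show that the seed matters: every fixed absolutely continuous seed, such as the uniform or the Gaussian one, needs a strictly larger multiple of $\log(1/\epsilon)$. For the uniform seed, we place the cost between $1.7228$ and $2.087$ neurons per bit of accuracy.
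\end{abstract}

\section{Introduction}\label{sec:intro}

A generative network maps a random input, called the seed, to a sample whose law should be close to a target. If the seed is one real number and the target has a density in the plane, a ReLU network must trace a polygonal curve that nearly fills a region. Bailey and Telgarsky \cite{BT} built such curves from sawtooth functions for the uniform target. Their method was extended to histogram targets in \cite{PSB,PEB}, and general targets were treated in \cite{YLW}.

Mukherjee, Tchamkerten and Yousefi \cite{MTY} measured the cost of this task by the number of neurons. For a uniform seed and histograms with $n\times n$ tiles, they reached error $\epsilon\leq 1/n$ with $O(n^{3/2}+n\log\frac1{n\epsilon})$ neurons. They also gave a converse, from which the optimal size has order $\log(1/\epsilon)$ when $n$ is fixed. That converse never uses the law of the seed. It bounds the number of \emph{lines} needed to cover the output of the network, and shows that a histogram is far from every distribution on few lines.

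This suggests a question that, to our knowledge, has not been studied. What is the minimum size when the seed may be chosen along with the network, and does the uniform seed do any worse? The first part asks for the strongest converse that holds for all seeds. It also asks how close the range of a small network can come to every point, which is the quantity that matters when the network serves as a decoder or as a prior \cite{BJPD}.

In this work, we determine that minimum up to six neurons. It is $4\log_5(1/\epsilon)$, or about $1.7227$ neurons per bit, and it is attained with layers of width four. We then show that no fixed seed with a density attains this constant.

The constant cannot be found by counting affine pieces. A network with one input and hidden widths $m_i\geq3$ has at most $\prod_i(m_i+1)$ pieces, and this many can be attained \cite{STR,Hol}. Thus $N$ neurons can produce order $4^{N/3}$ pieces, and piece counting cannot prove more than $1.5$ neurons per bit. But those networks compose scalar zigzags, so their pieces lie on very few lines. The generators of \cite{BT,PSB,MTY} keep the pieces apart by passing one coordinate through neurons that create no breakpoints. Our key ingredient is a layer in which every neuron creates a breakpoint, and the resulting pieces are nevertheless evenly spaced. It acts much like Smale's horseshoe \cite{Smale}, and it exists exactly when the width is at least four. The converse uses the observation of Serra, Tjandraatmadja and Ramalingam \cite{STR} that the number of active neurons bounds the dimension of what a layer transmits.

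Section~\ref{sec:prelims} states the problem and the results, and compares them with earlier bounds. The constructions are in Section~\ref{sec:ach} and the lower bounds in Section~\ref{sec:conv}. Section~\ref{sec:conc} lists what remains open.

\section{Preliminaries}\label{sec:prelims}

We use the model of \cite{MTY}. Write $[x]_+=\max\{0,x\}$, applied coordinatewise to vectors.

\begin{definition}
A ReLU network with hidden widths $m_1,\ldots,m_h$ is a map $\phi:\real\to\real^2$ of the form
$$
\phi=\mathsf M_{h+1}\circ[\cdot]_+\circ\mathsf M_h\circ\cdots\circ[\cdot]_+\circ\mathsf M_1,
$$
where the $\mathsf M_i$ are affine and $\mathsf M_i$ takes values in $\real^{m_i}$ for $i\leq h$. It has $K=\sum_i m_i$ hidden neurons and size $N=K+2$. We denote by $\zeta(\phi)$ the least number of lines that cover $\phi(\real)$.
\end{definition}

The weights are arbitrary real numbers, and there are no skip connections.

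\begin{definition}
Cut $[0,1]^2$ into $n^2$ equal squares, called tiles. An $n$-tiled histogram is a distribution on $[0,1]^2$ whose density is a positive constant on each tile. These distributions form the class $\cE[0,1]^2_n$.
\end{definition}

The Wasserstein distance $\sW(P,Q)$ is the infimum of $\mathbb E\|Y-Y'\|$ over couplings of $Y\sim P$ and $Y'\sim Q$, with the Euclidean norm. A seed is a distribution $\mu$ on $\real$, and $\phi\#\mu$ is its image under $\phi$. The uniform distribution on $[0,1]$ is denoted by $U$.

\begin{definition}
Let $N^\circ(n,\epsilon)$ be the least $N$ such that, for every $P\in\cE[0,1]^2_n$, some network $\phi$ of size at most $N$ and some seed $\mu$ satisfy $\sW(P,\phi\#\mu)\leq\epsilon$. Let $N^*(n,\epsilon)$ be the same quantity with $\mu=U$ imposed.
\end{definition}

Our main result is the following.

\begin{theorem}\label{th:main}
For all $n\geq1$ and $0<\epsilon\leq\frac12$,
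$$
\Bigl|N^\circ(n,\epsilon)-4\log_5\frac1\epsilon\Bigr|\leq6 .
$$
One network, depending only on $\epsilon$, achieves the upper bound for all targets. Moreover, every single $P\in\cE[0,1]_n^2$ requires size at least $4\log_5\frac1{n\epsilon}-6$.
\end{theorem}

The upper bound is a case of a result for individual architectures. Define
$$
\sD(m_1,\ldots,m_h)=\inf_\phi\,\sup_P\,\inf_\mu\,\sW(P,\phi\#\mu),
$$
where $\phi$ has the given hidden widths and $P$ ranges over all histograms, with any number of tiles. Put
$$
a(1)=0,\quad a(2)=1,\quad a(3)=3,\quad a(m)=m+1\ \ (m\geq4).
$$

\begin{theorem}\label{th:arch}
Let $m_1,\ldots,m_h\geq3$ and $Z=\prod_i a(m_i)$. Then
$$
\frac1{5Z}\leq\sD(m_1,\ldots,m_h)\leq\frac1{2Z}.
$$
If all $m_i\geq4$, then $\sD(m_1,\ldots,m_h)=\frac1{2Z}$, and the largest value of $\zeta(\phi)$ for these widths is exactly $Z$.
\end{theorem}

Narrower layers are of little use. By Lemma~\ref{lem:lines}, a layer of width two adds at most two lines, and a layer of width one leaves a single line.

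The seed in Theorem~\ref{th:main} depends on $P$ and $\epsilon$. The next theorem concerns fixed seeds.

\begin{theorem}\label{th:fixed}
(a) For every absolutely continuous seed $\mu$ there is a constant $C(\mu)$ with the following property. If $P\in\cE[0,1]^2_n$ and a network $\phi$ of size $N$ satisfies $\sW(P,\phi\#\mu)\leq\epsilon$, then
$$
N\geq(1+10^{-4})\,4\log_5\frac1{n\epsilon}-C(\mu).
$$
(b) For $0<\epsilon\leq1/n$,
$$
N^*(n,\epsilon)\leq4\log_{34/9}\frac1{n\epsilon}+O(n).
$$
\end{theorem}

We have not optimised the margin $10^{-4}$. Its point is that, at equal size, the error with a fixed density is exponentially larger than the error with the best seed. Table~\ref{tab:comp} compares the results with earlier bounds.

\begin{table}[t]
\centering
\begin{tabular}{l|c|c}
Setting & Lower & Upper\\
\hline\hline
Uniform seed \cite{MTY} & $0.40$ & $O(n)$\\
Uniform seed, $n=1$ \cite{BT} & $1$ & $3$\\
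\hline
Uniform seed (Theorem~\ref{th:fixed}) & $1.7228$ & $2.087$\\
Best seed (Theorem~\ref{th:main}) & \multicolumn{2}{c}{$4/\log_25=1.7227\ldots$}
\end{tabular}
\caption{Neurons per bit, that is, size divided by $\log_2(1/\epsilon)$, as $\epsilon\to0$ with $n$ fixed. The earlier bounds are optimised over the depth. The entry $1$ combines \cite{BT} with the standard bound of $2^N$ pieces.}
\label{tab:comp}
\end{table}

\section{The Achievability Part}\label{sec:ach}

We first remove the seed from the problem. We then construct one layer and iterate it, which gives the upper bounds in Theorems~\ref{th:main} and~\ref{th:arch}. The last subsection treats the uniform seed.

\begin{lemma}[Seed Lemma]\label{lem:seed}
For every network $\phi$ and histogram $P$,
$$
\inf_\mu\sW(P,\phi\#\mu)=\int\dist(y,\phi(\real))\,dP(y).
$$
The supremum of this quantity over all histograms is
$$
R(\phi)\triangleq\max_{y\in[0,1]^2}\dist(y,\phi(\real)).
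$$
\end{lemma}

\begin{IEEEproof}
Every coupling moves $y$ to a point of $\phi(\real)$, so the integral is a lower bound. Conversely, fix $\eta>0$. By compactness, there are finitely many inputs $x_j$ such that every $y\in[0,1]^2$ satisfies $\|y-\phi(x_j)\|<\dist(y,\phi(\real))+\eta$ for some $j$. Let $\mu$ be the law of the first such $x_j$ when $y\sim P$. This seed comes within $\eta$ of the integral. The last claim holds because a histogram can put almost all of its mass arbitrarily near any given point.
\end{IEEEproof}

\subsection{A layer that writes one digit}

Think of the output curve as a family of long, almost vertical strands in the $(u,v)$ plane, each labelled by its abscissa $u\in(0,6)$. The next layer bends each strand so that it crosses the horizontal axis $a(m)$ times. The position of a crossing encodes both the old label and a new digit.

\begin{lemma}[Digit Lemma]\label{lem:digit}
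For every $m\geq3$ there is a map $G_m=(\rho,\psi):\real^2\to\real^2$, computed by one hidden layer of $m$ neurons, with the following property. For $u\in(0,6)$ and $0\leq i<a(m)$, there is a point $z$ at which $\psi(u,\cdot)$ has an isolated zero and changes sign, and
$$
\rho(u,z)=6i+u\quad\text{or}\quad\rho(u,z)=6i+6-u .
$$
Which alternative holds depends only on $m$ and $i$.
\end{lemma}

\begin{IEEEproof}
For $m\geq4$, let
\begin{align*}
G_m(u,v)={}&(13,9)+(-1,2)[v]_++(2,-3)[v-u-2]_+\\
&+(2,3)[2u+5-v]_+\\
&+(-1,-2)[3u+13-v]_+\\
&+\sum_{j=5}^m(-1)^{j+1}(1,2)[v-3u-4j+3]_+ .
\end{align*}
For fixed $u$, the breakpoints in $v$ are
$$
t_1=0,\quad t_2=u+2,\quad t_3=2u+5,
$$
and $t_j=3u+4j-3$ for $4\leq j\leq m$. They cut $\real$ into pieces numbered $0,\ldots,m$ from the left. The following table gives the derivative on piece $k$, and a point $z_k$ in the interior of that piece.
$$
\begin{array}{c|c|c|c}
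k&\partial_vG_m&z_k&G_m(u,z_k)\\ \hline
0&(-1,-1)&-2&(12+u,0)\\
1&(-2,1)&2&(6+u,0)\\
2&(0,-2)&\frac32u+2&(6-u,0)\\
\text{odd}\geq3&(2,1)&3u+4k-1&(6k+u,0)\\
\text{even}\geq4&(1,-1)&3u+4k-1&(6k+u,0)
\end{array}
$$
The first entry of the last column is found by substitution. The increments from each $z_k$ to the next are, in order,
\begin{align*}
2(-1,-1)+2(-2,1)&=(-6,0),\\
u(-2,1)+\tfrac u2(0,-2)&=(-2u,0),\\
(\tfrac u2+3)(0,-2)+(u+6)(2,1)&=(2u+12,0),
\end{align*}
and then always $2(2,1)+2(1,-1)=(6,0)$. This verifies the column. The slope $\partial_v\psi$ is nonzero on every piece, so the claim follows.

For $m=3$, let
\begin{align*}
G_3(u,v)={}&(36,54)-(1,2)[v-u+24]_+\\
&+(1,\tfrac32)\bigl([v]_+-[12-v]_+\bigr).
\end{align*}
Then $G_3(u,0)=(u,2u-12)$. On the intervals $(u-24,0)$, $(0,12)$ and $(12,\infty)$, the derivative in $v$ is $(0,-\frac12)$, $(1,1)$ and $(0,-\frac12)$, respectively. Hence $\psi$ changes sign at $v=4u-24$, $12-2u$ and $12+4u$. There $\rho$ equals $u$, $12-u$ and $12+u$.
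\end{IEEEproof}

\subsection{Constructing the network}

Stretching the second coordinate turns each crossing into a new strand. Let
$$
C_Z=\{3(2j+1)/Z:\ 0\leq j<Z\}
$$
be the set of midpoints of $Z$ equal subintervals of $(0,6)$.

\begin{lemma}[Strand Lemma]\label{lem:strand}
Let $m_1,\ldots,m_h\geq3$, $Z=\prod_ia(m_i)$ and $A,\eta>0$. There is a network $\phi=(\phi_1,\phi_2)$ with these hidden widths such that every $u\in C_Z$ has a compact interval $I$ with
$$
|\phi_1-u|\leq\eta\ \text{ on }I,\qquad\phi_2(I)\supseteq[-A,A].
$$
\end{lemma}

\begin{IEEEproof}
We use induction on $h$. For $h=0$, take $\phi(x)=(3,x)$. Assume the claim for some list of widths with product $Z$, for all values of $A$ and $\eta$, and append a layer of width $m$.

Consider the finitely many pairs $(u,z)$ with $u\in C_Z$ and $z$ given by Lemma~\ref{lem:digit}. The set $C_Z$ is invariant under $u\mapsto6-u$. Therefore the numbers $\rho(u,z)/a(m)$ form exactly the set $C_{Za(m)}$.

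Choose $\delta>0$ so small that two conditions hold for every pair. First, $\psi(u,z-\delta)$ and $\psi(u,z+\delta)$ are nonzero and have opposite signs. Second, $|\rho(u',v)-\rho(u,z)|\leq\eta$ whenever $|u'-u|\leq\delta$ and $|v-z|\leq\delta$. Let $2c$ be the least of the numbers $|\psi(u,z\pm\delta)|$. Choose $0<\eta'\leq\delta$ such that, for every pair,
$$
|\psi(u',z\pm\delta)-\psi(u,z\pm\delta)|\leq c\quad\text{if }|u'-u|\leq\eta'.
$$

Let $\phi$ be the network given by the induction hypothesis for $\eta'$ and $A'=\delta+\max|z|$. For a pair $(u,z)$, the interval attached to $u$ contains a compact subinterval $I'$ with $\phi_2(I')=[z-\delta,z+\delta]$, by continuity. On $I'$, the function $\rho\circ\phi$ stays within $\eta$ of $\rho(u,z)$. The function $\psi\circ\phi$ takes on $I'$ a value at least $c$ and a value at most $-c$. Hence
$$
\Bigl(\frac1{a(m)}\,\rho\circ\phi,\ \frac Ac\,\psi\circ\phi\Bigr)
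$$
has the required property. Consecutive affine maps merge, so this network has just one more hidden layer, of width $m$.
\end{IEEEproof}

Apply the Strand Lemma with $A=1$, and divide the first output by six. For each $0\leq j<Z$ and $y_2\in[0,1]$, the resulting network has an output whose second coordinate is $y_2$ and whose first is within $\eta$ of $(2j+1)/(2Z)$. Thus
\begin{equation}\label{eq:R}
R(\phi)\leq\frac1{2Z}+\eta .
\end{equation}
By the Seed Lemma, this proves the upper bound in Theorem~\ref{th:arch}.

For Theorem~\ref{th:main}, take $h=\lfloor\log_5\frac1{2\epsilon}\rfloor+1$ layers of width four. Then $\frac1{2Z}<\epsilon$, so $R(\phi)<\epsilon$ for small $\eta$. The size is $4h+2\leq4\log_5\frac1\epsilon+6$.

\subsection{The uniform seed: Proof of Theorem~\ref{th:fixed}(b)}

The strands above are traced by very short input intervals, so they carry almost no mass under $U$. For this seed we return to the scheme of \cite{PSB,MTY}, with two changes. All columns of tiles share one sawtooth, and the sawtooth is built from a three-neuron zigzag of the kind found in \cite{STR}.

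Let $T:[0,1]\to[0,1]$ take the values $0,1,0,1,0$ at the points $0,\frac5{34},\frac{14}{34},\frac{24}{34},1$, and be affine in between. Comparing slopes and the value at $0$ gives
\begin{align*}
T(v)={}&\tfrac{24}5-(\tfrac{34}5+\tfrac{34}9)[v-\tfrac5{34}]_++(\tfrac{34}9+\tfrac{34}{10})[v-\tfrac{14}{34}]_+\\
&-\tfrac{34}5[\tfrac{24}{34}-v]_+ .
\end{align*}
The squared lengths of the four pieces of $T$ sum to $9/34$. Hence the iterate $T^s$ maps each of $4^s$ intervals affinely onto $[0,1]$, and their squared lengths sum to $(9/34)^s$.

Let $P\in\cE[0,1]^2_n$. Let $f$ be the quantile function of its first coordinate. Let $f_i$ be the quantile function of its second coordinate, given that the first lies in $[\frac in,\frac{i+1}n]$. Each of these functions is continuous and has at most $n$ affine pieces. For $X\sim U$, put
$$
t=nf(X),\qquad v=T^s\bigl(\dist(t,2\mathbb Z)\bigr),\qquad Y=\bigl(t/n,f_{\lfloor t\rfloor}(v)\bigr).
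$$
Each interval $[i,i+1]$ splits into $4^s$ intervals $J$ as above. Given $t\in J$, the variable $t$ is uniform on $J$ and $v$ is uniform on $[0,1]$. Replacing $t$ in the first coordinate of $Y$ by an independent uniform point of $J$ therefore gives a sample of $P$. The mean displacement is $\frac1{3n}(9/34)^s$. It is at most $\epsilon/3$ for $s=\lceil\log_{34/9}\frac1{n\epsilon}\rceil$.

It remains to compute $Y$. One layer of $O(n)$ neurons gives $t$ and $\dist(t,2\mathbb Z)$. Next come $s$ layers of width four, which apply $T$ and pass $t\geq0$. One more layer of $O(n)$ neurons passes $t$ and $v$, and computes a continuous function $j(t)\in[0,n-1]$. With steep enough ramps, $j(t)=\lfloor t\rfloor$ except with probability $\epsilon/3$.

Define $F:[0,2n-1]\to[0,1]$ by $F(2i+y)=f_i(y)$ for $y\in[0,1]$, with affine interpolation in between. It has $O(n^2)$ breakpoints. By \cite[Theorem~3.1]{DDFHP}, two hidden layers of width $W\geq8$ realise every continuous piecewise affine function on a compact interval with at most $(W-2)\lfloor\frac{W-2}6\rfloor$ breakpoints. So $O(n)$ further neurons give the output $(t/n,F(2j(t)+v))$. This equals $Y$ when $j(t)=\lfloor t\rfloor$, and is within distance one of $Y$ otherwise. The total error is below $\epsilon$ and the size is $4s+O(n)$. \hfill\IEEEQED

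\section{The Converse Part}\label{sec:conv}

As in \cite{BT,MTY}, we compare the target with distributions carried by lines. We need a version of that comparison which records how much mass each line carries.

\begin{lemma}[Strip Lemma]\label{lem:strip}
Let $P\in\cE[0,1]^2_n$, and let $Q$ be a distribution with $Q\geq\sum_jQ_j$. Suppose that each measure $Q_j$ has mass $q_j$ and is carried by a line. Then
$$
\sW(P,Q)\geq\frac1{4\sqrt2\,n}\sum_jq_j^2 .
$$
In particular, $\sW(P,\phi\#\mu)\geq1/(4\sqrt2\,n\,\zeta(\phi))$ for every seed $\mu$.
\end{lemma}

\begin{IEEEproof}
A strip of width $2t$ meets a tile in area at most $2\sqrt2\,t/n$. So its probability under $P$ is at most $2\sqrt2\,nt$. Given a coupling $\pi$ of $P$ and $Q$, let $d\pi_j(y,y')=\frac{dQ_j}{dQ}(y')\,d\pi(y,y')$. Then $\sum_j\pi_j\leq\pi$. The measure $\pi_j$ has mass $q_j$, its first marginal is at most $P$, and its second marginal is carried by a line. Hence
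$$
\pi_j\{\|y-y'\|>t\}\geq q_j-2\sqrt2\,nt .
$$
Integrate over $0\leq t\leq q_j/(2\sqrt2\,n)$ and sum over $j$. The last claim follows from the Cauchy--Schwarz inequality.
\end{IEEEproof}

\subsection{Counting lines}

Suppose that the input to a layer of width $m$ is an affine function of a parameter in an open interval $I$. Cut $I$ at the zeros of those pre-activations that are not identically zero. We call the resulting open intervals the \emph{children} of $I$. There are at most $m+1$ of them. On each child, the set of active (positive) neurons is constant and the output of the layer is affine.

Call a child \emph{live} if at least two neurons are active on it, and \emph{dead} otherwise. A dead child is mapped into one of the $m$ coordinate axes of $\real^m$. Write $\alpha=5^{1/4}$.

\begin{lemma}[Line Lemma]\label{lem:lines}
An interval has at most $a(m)$ live children. If the input to a layer of width $m$ lies on $\zeta$ lines, then its output lies on at most
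\begin{equation}\label{eq:rec}
\min\{(m+1)\zeta,\ a(m)\zeta+m\}
\end{equation}
lines. Every network with $K$ hidden neurons satisfies $\zeta(\phi)\leq3\alpha^K$.
\end{lemma}

\begin{IEEEproof}
The first claim is clear for $m=1$ and $m\geq4$. For $m=2$, both neurons are active on at most one child. For $m=3$, four children can occur only if every neuron changes sign. The active sets of the first and the last child are then complementary, so one of these two children is dead.

To get \eqref{eq:rec}, parametrise each input line by $\real$. The image of the closure of each child lies on a line, and the $m$ axes cover the images of all dead children.

Let $\zeta'$ be the bound \eqref{eq:rec}. For $m=1,2,3$ and $m\geq4$, the number $\zeta'+2$ is at most $\zeta+2$ times $1,2,3$ and $m+1$, respectively. In every case this factor is at most $\alpha^m$, with equality only for $m=4$. The input of the network lies on one line, so $\zeta(\phi)+2\leq3\alpha^K$.
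\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bounds in Theorem~\ref{th:main}]
Let $P\in\cE[0,1]_n^2$ and $\sW(P,\phi\#\mu)\leq\epsilon$. Lemmas~\ref{lem:strip} and~\ref{lem:lines} give $12\sqrt2\,\alpha^{N-2}\geq1/(n\epsilon)$. Since $12\sqrt2<25$, we get $N\geq4\log_5\frac1{n\epsilon}-6$. The uniform distribution on the square is $1$-tiled and belongs to every $\cE[0,1]^2_n$. Hence $N^\circ(n,\epsilon)\geq4\log_5\frac1\epsilon-6$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the remaining claims of Theorem~\ref{th:arch}]
Bang's theorem \cite{Bang} states that if finitely many strips cover a convex body, then their widths sum to at least the minimal width of the body. The unit square is covered by $\zeta(\phi)$ strips of width $2R(\phi)$. So
\begin{equation}\label{eq:bang}
R(\phi)\geq\frac1{2\zeta(\phi)} .
\end{equation}
By \eqref{eq:rec}, a layer of width $m\geq3$ multiplies $\zeta+\frac32$ by at most $a(m)$. Hence $\zeta(\phi)\leq\frac52Z$, and $\sD\geq\frac1{5Z}$ by the Seed Lemma. If all widths are at least four, then \eqref{eq:rec} gives $\zeta(\phi)\leq Z$, and so $\sD\geq\frac1{2Z}$. Finally, for small $\eta$, \eqref{eq:R} and \eqref{eq:bang} force the network of Section~\ref{sec:ach} to have $\zeta(\phi)>Z-1$.
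\end{IEEEproof}

\begin{remark}
The same lemmas give the trade-off between size and depth. Allow exactly $h$ hidden layers, where $(2\epsilon)^{-1/h}\geq4$. With a free seed, the least $K$ that achieves error $\epsilon$ on $\cE[0,1]^2_n$ satisfies
$$
h\bigl[(4\sqrt2\,\epsilon)^{-1/h}-1\bigr]\leq K\leq h\,(2\epsilon)^{-1/h}.
$$
The lower bound uses the uniform target and $\zeta(\phi)\leq\prod_i(m_i+1)\leq(1+K/h)^h$. The upper bound uses the widths $m_i=\lfloor(2\epsilon)^{-1/h}\rfloor$. This is a sharp form, in the plane, of the depth-dependent converse \cite[Theorem~2]{MTY}.
\end{remark}

\subsection{Seeds with a density: Proof of Theorem~\ref{th:fixed}(a)}

To approach the bound of Theorem~\ref{th:main}, almost all layers must have width four and must split the mass into five nearly equal live parts. We show that two consecutive layers cannot both do so. Put $\gamma=24.986$.

\begin{lemma}[Imbalance Lemma]\label{lem:imb}
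Let a bounded interval $I$ pass through two consecutive layers of width four. The live children $J$ of its live children satisfy
$$
\sum_J\sqrt{|J|}\leq\sqrt{\gamma|I|}.
$$
\end{lemma}

\begin{IEEEproof}
If there are at most $24$ such intervals, the Cauchy--Schwarz inequality suffices. So assume that there are $25$. Then $I$ has five live children $I_0,\ldots,I_4$, separated by points $t_1<\cdots<t_4$. Number the neurons of the first layer so that neuron $j$ changes sign at $t_j$. Let $S$ be the set of neurons active on $I_0$.

The set active on $I_4$ is the complement of $S$, so $|S|=2$. Since $I_1$ is live, $1\notin S$. Since $I_3$ is live, $4\in S$. Thus $S=\{2,4\}$ or $S=\{3,4\}$.

Let $f$ be a pre-activation of the second layer, and let $\sigma_i$ be its slope on $I_i$. Each $I_i$ has five children, so $f$ changes sign inside each $I_i$. The slopes are therefore nonzero and alternate in sign. Neuron $j$ causes the jump $\sigma_j-\sigma_{j-1}$ in the slope, and contributes nothing on the side where it is inactive. Hence
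$$
\sigma_0=-\sum_{j\in S}(\sigma_j-\sigma_{j-1}).
$$
For $S=\{2,4\}$ this reads $\sigma_0+\sigma_2+\sigma_4=\sigma_1+\sigma_3$, which the signs forbid. So $S=\{3,4\}$ and $\sigma_2=\sigma_0+\sigma_4$. In particular, $\sigma_0\sigma_4\leq\sigma_2^2/4$.

Let $l_i$ and $r_i$ be the distances from the zero of $f$ in $I_i$ to the left and right ends of $I_i$. Continuity at $t_{i+1}$ gives $|\sigma_i|r_i=|\sigma_{i+1}|l_{i+1}$. Therefore
\begin{equation}\label{eq:ratio}
\frac{l_1l_2}{r_0r_1}\cdot\frac{r_2r_3}{l_3l_4}=\frac{\sigma_0\sigma_4}{\sigma_2^2}\leq\frac14 .
\end{equation}

Let $q_-$ and $q_+$ be the least and the greatest of the $25$ lengths $|J|$. As $f$ runs over the four neurons of the second layer, the values of $l_i$ are sums of one, two, three and four of these lengths. Their product thus lies between $24q_-^4$ and $24q_+^4$, and the same holds for $r_i$. Multiplying the four inequalities \eqref{eq:ratio} yields $(q_-/q_+)^{16}\leq4^{-4}$, that is, $q_+\geq\sqrt2\,q_-$.

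Rescale so that the numbers $\sqrt{|J|}$ have mean one. Write $\sqrt{q_+}=1+x$ and $\sqrt{q_-}=1-y$. Then $x+2^{1/4}y\geq2^{1/4}-1$, so
$$
x^2+y^2\geq\frac{(2^{1/4}-1)^2}{1+\sqrt2}>0.0148 .
$$
It follows that $|I|=25+\sum_J(\sqrt{|J|}-1)^2>25.0148$. Finally, $\sum_J\sqrt{|J|}=25$ and $625/25.0148<\gamma$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:fixed}(a)]
Put
$$
\beta=\gamma^{1/8},\qquad\kappa=\log_2(\alpha/\beta),\qquad\theta=\frac\kappa{1+\kappa}.
$$
Since $\ln(25/\gamma)>0.00056$, we have $\kappa>10^{-4}$. Also put
$$
M=\alpha^{(1-\theta)K}=2^{\theta K}\beta^{(1-\theta)K}.
$$

As $\mu$ is absolutely continuous, there is a measure $\mu'\leq\mu$ of mass at least $\frac12$ that is carried by an interval $(-A,A)$ and has density at most $B$. Here $A$ and $B$ depend only on $\mu$. Starting from $(-A,A)$ and taking children layer by layer gives a tree of intervals. The network is affine on each leaf, and the leaves carry all of $\mu'$.

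Let $K_i=m_1+\cdots+m_i$, and let $i_0\geq0$ be the largest index with $K_{i_0}\leq\theta K$. Call a leaf \emph{good} if the intervals containing it are live at all layers $i>i_0$, and \emph{bad} otherwise.

\emph{Case 1: the bad leaves have $\mu'$-mass at least $\frac14$.} A bad leaf is mapped into a coordinate axis at some layer $i>i_0$. Restricted to that axis, the later layers form a network with one input and $K-K_i\leq(1-\theta)K$ hidden neurons. There are at most $K$ axes in all. By the Line Lemma, the images of the bad leaves lie on at most $3KM$ lines. The masses $q_j$ that they place on these lines satisfy
\begin{equation}\label{eq:case1}
\sum_jq_j^2\geq\frac1{48KM}.
\end{equation}

\emph{Case 2: the good leaves have $\mu'$-mass at least $\frac14$.} Group the layers after $i_0$ into blocks, from left to right. If the first ungrouped layer has width four, it forms a block with the next layer, if there is one. Otherwise it forms a block alone.

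Consider an interval $I$ entering a block with $k$ neurons. We claim that its descendants $J$ at the end of the block that stay live throughout the block satisfy
\begin{equation}\label{eq:block}
\sum_J\sqrt{|J|}\leq\sqrt{\beta^k|I|}.
\end{equation}
For widths $(4,4)$, this is the Imbalance Lemma. For widths $(4,m)$ or $(m)$ with $m\neq4$, the number of these descendants is at most $5a(m)$ or $a(m)$, respectively. We have $5a(m)\leq\beta^{m+4}$ for $m\neq4$. Indeed, $\beta^6>5$, $\beta^7>15$ and $\beta^9>30$, and larger $m$ follow from $\beta>7/6$. Since $\beta^4<5$, we also get $a(m)\leq\beta^m$. So \eqref{eq:block} follows from the Cauchy--Schwarz inequality. The only exception is a last block consisting of one layer of width four, for which \eqref{eq:block} holds with $2\beta^k$ in place of $\beta^k$.

There are at most $2^{K_{i_0}}$ intervals at layer $i_0$, and their total length is $2A$. Applying \eqref{eq:block} block by block, and using $\beta<2$, we obtain
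$$
\Bigl(\sum_{J\text{ good}}\sqrt{|J|}\Bigr)^2\leq4A\,2^{K_{i_0}}\beta^{K-K_{i_0}}\leq4AM .
$$
Let $q_J=\mu'(J)\leq B|J|$. H\"older's inequality gives $(\sum q_J)^3\leq(\sum\sqrt{q_J})^2\sum q_J^2$. Hence
\begin{equation}\label{eq:case2}
\sum_{J\text{ good}}q_J^2\geq\frac1{256ABM}.
\end{equation}

One of the two cases must occur. The Strip Lemma, with \eqref{eq:case1} or \eqref{eq:case2}, gives
$$
\frac1{n\epsilon}\leq C'(\mu)\,(K+1)\,\alpha^{K/(1+\kappa)}\leq C''(\mu)\,\alpha^{K/(1+10^{-4})}.
$$
The last step uses $\kappa>10^{-4}$ to absorb the factor $K+1$. Taking logarithms to base $\alpha$ completes the proof.
\end{IEEEproof}

\section{Concluding remarks}\label{sec:conc}

We determined, up to an additive constant, the size of the smallest ReLU network that approximates planar histograms from a freely chosen scalar seed. The answer reflects the fact that $N$ neurons can draw order $5^{N/4}$ distinct lines and no more, and that these lines can be evenly spaced. Every fixed seed with a density has a strictly worse exponent.

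We did not determine the constant for the uniform seed, which lies between $1.7228$ and $2.087$. Nor do we know whether one singular seed can attain $4/\log_25$ for all $\epsilon$ at once, or what the constant is when the output has three or more dimensions.

\end{document}
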